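# Joint uncertainty quantification for all mixed memberships in Poisson multilayer networks with degree heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing Bernstein–von Mises theory for the multilayer degree-corrected mixed-membership (ML-DCMM) model treats one vertex at a time and relies on a plug-in likelihood. We prove a Bernstein–von Mises theorem, in total variation, for the exact posterior of the entire membership matrix. The setting is $m$ Poisson layers on $n$ vertices, with edge means of order $\rho\le1$, $n\rho\gg\log n$ and $1/\rho\le m\le n^2\rho$. We assume a fixed number of communities, a positive fraction of pure vertices in each, well-conditioned block matrices, and continuous parameters interior to compact prior supports. Under log-uniform priors on the $mn$ degree parameters, the approximation error is $O_p\{(m\rho)^{-1/2}+(m/(n^2\rho))^{1/2}\}$. Two-community examples show that neither term can be improved, and that the theorem fails for every other i.i.d. degree prior with a smooth positive density. When the error vanishes, credible sets defined by polynomials of bounded degree have asymptotically exact coverage. Approximations that are independent across vertices can stay bounded away from the posterior, whereas a Gaussian variational family with block-diagonal plus rank-$r$ precision adds an error of only $O_p(r^{-1/2})$.

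## 1 Introduction

Statistical models for networks explain observed relations through latent attributes of the vertices. In the stochastic block model (Holland et al., 1983), the attribute is a community label. Later models add an activity level (Karrer and Newman, 2011), replace the label by a vector of proportions (Airoldi et al., 2008), or do both (Jin et al., 2024).

When several networks are recorded on the same vertices, it is natural to hold the memberships fixed and let the activity levels and block matrices change between layers. Agterberg et al. (2022) studied clustering in this setting. Park and Arroyo (2026) studied identifiability and spectral estimation for its mixed-membership version, the ML-DCMM model.

Uncertainty quantification for this model was developed by Xie and Huang (2025). They fix one vertex, replace the block matrices and the parameters of all other vertices by spectral estimates, and prove Bernstein–von Mises (BvM) theorems for the resulting posterior and its Gaussian variational approximation. Their work asks which posterior dependence a variational family must keep, and it answers the question within a single vertex.

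Many quantities of interest involve all the vertices. Examples are the size of a community, a contrast between two large groups, and a confidence region for the whole membership matrix. These require the joint posterior, and its analysis meets two obstacles. First, the model has about $mn$ parameters and $mn^2\rho$ edges. The squared dimension is therefore never small relative to the sample size, as general high-dimensional BvM theorems require. Second, the degree parameters are incidental in the sense of Neyman and Scott (1948). A bias that is invisible at one vertex can dominate once it is accumulated over $n$ vertices.

This paper determines the joint posterior for Poisson edge counts, under the regularity conditions of Section 4. The contributions are as follows.

1. With log-uniform degree priors, the exact posterior of the whole membership matrix is asymptotically Gaussian in total variation when $1/\rho\ll m\ll n^2\rho$. The limit has the efficient center and covariance, and credible intervals and ellipsoids in any number of coordinates are calibrated. The pure vertices need not be known.
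2. These requirements are sharp already for two communities. Both terms of the error bound are attained, and no other smooth positive i.i.d. degree prior gives the theorem.
3. We identify the dependence that variational inference (VI) must keep across vertices. Any $o(n)$ vertices are asymptotically independent under the posterior, but all $n$ need not be. A correction of rank $r$ suffices, with $r\to\infty$ arbitrarily slowly.

Section 2 introduces the model. Section 3 describes the posterior and the variational family and reviews related work. Section 4 states the main theorems, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the Supplementary Material.

**Notations:** We write $|\cdot|$ for the Euclidean norm or the cardinality, and $\|\cdot\|_2,\|\cdot\|_{\mathrm F},\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The total variation distance, Kullback–Leibler divergence and quadratic Wasserstein distance are $d_{\mathrm{TV}}$, $D_{\mathrm{KL}}$ and $W_2$. A subscript $0$ marks a true value, and $\xi$ is a standard Gaussian vector. Constants, including those in $\lesssim$ and $\asymp$, never depend on $(n,m,\rho)$. We write $X_n=O_p(a_n)$ if for each $\eta>0$ there is such a constant $C_\eta$ with $\limsup_n\mathbb P_0(|X_n|>C_\eta a_n)\le\eta$. Throughout,
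$$
N=n^2\rho,\qquad \lambda=mn\rho,\qquad \varepsilon_n=(m\rho)^{-1/2}+(m/N)^{1/2}.
$$
Thus $N$ is the order of the number of edges in a layer, and $\lambda$ is the order of the total degree of a vertex.

## 2 Preliminaries

Fix $d\ge2$, and let $\Delta$ be the set of probability vectors in $\mathbb R^d$.

**Definition 2.1 (Poisson ML-DCMM).** Let $Z$ have rows $z_1,\dots,z_n\in\Delta$. For $t\le m$, let $\theta_i^{(t)}>0$, and let $B^{(t)}$ be a symmetric $d\times d$ matrix with unit diagonal and positive off-diagonal entries $\beta^{(t)}=(B^{(t)}_{kl})_{k<l}$. Put
$$
P_{ij}^{(t)}=\rho\,\theta_i^{(t)}\theta_j^{(t)}z_i^{\mathrm T}B^{(t)}z_j .
$$
The symmetric matrices $A^{(1)},\dots,A^{(m)}$ follow the model if $A_{ij}^{(t)}\sim\mathrm{Poisson}(P^{(t)}_{ij})$ for $i<j$ and $A_{ii}^{(t)}/2\sim\mathrm{Poisson}(P_{ii}^{(t)}/2)$, all independently.

The convention for loops is that of Karrer and Newman (2011). The factor $\rho$ is treated as known and only sets the scale of the degree parameters.

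Fix compact intervals $\mathcal I,\mathcal I'\subset(0,\infty)$ and $c_0\in(0,1/d)$. Put $\mathcal B=(\mathcal I')^{d(d-1)/2}$ and $\Delta_0=\{z\in\Delta:\min_kz_k\ge c_0\}$. The parameter space requires that $\theta_i^{(t)}\in\mathcal I$, that $\beta^{(t)}\in\mathcal B$, that $z_i\in\{e_1,\dots,e_d\}\cup\Delta_0$, and that each set of pure vertices $\{i:z_i=e_k\}$ has at least $c_0n$ elements.

We call these $d$ sets the *configuration* of $Z$, and we label the communities in the order of their first pure vertices. The true configuration is $(\mathcal N_1,\dots,\mathcal N_d)$, and $\mathcal M$ is the set of remaining vertices.

Given the true configuration, $Z$ is determined by $x=(x_i)_{i\in\mathcal M}\in\mathbb R^p$, where $x_i$ holds the first $d-1$ entries of $z_i$ and $p=(d-1)|\mathcal M|$. We identify a law for $x$ with the law it induces for $Z$.

Let $S$ be the *efficient score* for $x$ at the truth. This is the residual of the score for $x$ after projection on the scores for all the $\theta_i^{(t)}$ and $\beta^{(t)}$. Define
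$$
F=\mathrm{Var}_0(S),\qquad \mu=x_0+F^{-1}S,\qquad \gamma=\mathrm N(\mu,F^{-1}).
$$
The law $\gamma$ does not depend on any prior. Formulas for $S$ and $F$ are given in (C.3).

## 3 Collapsed Gaussian Variational Inference

### 3.1 Exact Posterior

Under the prior, the rows of $Z$ are drawn independently from a mixture of equal point masses at $e_1,\dots,e_d$ and a density $\pi_z$ on $\Delta_0$, with fixed positive weights. The matrix is then conditioned to lie in the parameter space. Independently, the $\beta^{(t)}$ are i.i.d. with density $\pi_\beta$ and the $\theta_i^{(t)}$ are i.i.d. with density $\pi_\theta$. We call $\pi_\theta$ *log-uniform* if $\pi_\theta(\theta)\propto1/\theta$ on $\mathcal I$.

Let $\Pi$ be the marginal posterior of $Z$ under the full likelihood, with the communities labeled as in Section 2. Let $\Pi^\circ$ be $\Pi$ conditioned on its most probable configuration.

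### 3.2 Gaussian Variational Inference

Let $\Gamma_i$ be the efficient information for $x_i$ in the oracle problem where only $z_i$ and $\theta_i^{(1)},\dots,\theta_i^{(m)}$ are unknown; see (A.3). Its inverse is the vertex-wise covariance of Xie and Huang (2025). Put $\Gamma=\mathrm{diag}(\Gamma_i:i\in\mathcal M)$.

**Proposition 3.1 (Efficient information matrix).** *Under Assumption 1 below, all eigenvalues of $F$ and $\Gamma$ are of order $\lambda$. Moreover, $\|F-\Gamma\|_*\lesssim\lambda$, the entries of $F-\Gamma$ are $O(\lambda/n)$, and those of $F^{-1}-\Gamma^{-1}$ are $O\{1/(n\lambda)\}$.*

The dependence between vertices is thus weak in each entry and concentrated in few directions. This suggests the family $\mathcal Q_r$ of Gaussian laws, conditioned on the support of $\Pi^\circ$, whose precision matrix is
$$
\text{(block diagonal over the vertices)}+\text{(symmetric of rank at most }r).
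$$
The family has $O(nr)$ parameters. The variational posterior $\widehat q_r$ is any member of $\mathcal Q_r$ for which $D_{\mathrm{KL}}(q\|\Pi^\circ)$ is within $1/r$ of its infimum. The procedure is collapsed, in that the layer-specific parameters are integrated out rather than approximated.

### 3.3 Comparison With Prior Work

| Work | Model | Memberships or positions covered | Guarantee | Layers |
|---|---|---|---|---|
| He et al. (2023) | Poisson latent space | All | Near-oracle rate | $m\lesssim n$ |
| Xie (2024) | Common subspace | Row by row | Central limit theorem | Polynomial in $n$ |
| Xie and Huang (2025) | Dense ML-DCMM | One vertex | BvM, plug-in likelihood | $m\ll n/\mathrm{polylog}\,n$ |
| Xie and Huang (2026) | Dense latent space | Finitely many | Central limit theorem | $m\ll\sqrt n/\log n$ |
| This paper | Poisson ML-DCMM | All, jointly | BvM, exact posterior | $1/\rho\ll m\ll n^2\rho$ |

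The closest work is Xie and Huang (2025). It covers general exponential families and bounded $m$, which our theorems do not. Liu et al. (2026) give frequentist inference for a related multilayer model, and Bhattacharya et al. (2023) do so for memberships and ranks in a single layer.

BvM theorems in growing dimension were proved by Ghosal (2000), Panov and Spokoiny (2015) and Katsevich (2023). They require at least that the squared dimension of the full parameter be small relative to the sample size. In our model this ratio is of order $m/\rho$. Our condition $m\rho\to\infty$ is the same requirement imposed on the target $Z$ alone.

Several ideas that we use have earlier sources. It is classical that integrating a Poisson scale against $d\theta/\theta$ gives a conditional likelihood. Priors that remove incidental-parameter bias in panel data were developed by Lancaster (2002) and Arellano and Bonhomme (2009). In a network the scales multiply one another, so the integral does not factor, and we use integration by parts instead. Stein's method is applied to semiparametric BvM theorems by Rosa (2026).

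Kasprzak et al. (2022) and Katsevich (2023) compare posteriors with Gaussian laws through functional inequalities. Diagonal plus low-rank variational families appear in Ong et al. (2018), and the underdispersion of mean-field VI is well known (Wang and Blei, 2019).

## 4 Theoretical Properties

**Assumption 1 (True parameters).** The set $\mathcal M$ is nonempty, and there is a constant $c_1>0$ such that:

- (a) $|\mathcal N_k|\ge(c_0+c_1)n$ for all $k$, and $\min_kz_{0ik}\ge c_0+c_1$ for all $i\in\mathcal M$;
- (b) each $\theta_{0i}^{(t)}\in\mathcal I$ and $\beta_0^{(t)}\in\mathcal B$ is at distance at least $c_1$ from the boundary;
- (c) the smallest singular value of each $B_0^{(t)}$ is at least $c_1$.

These conditions parallel those of Xie and Huang (2025). We do not need the mixed profiles to form clusters. On the other hand, the interior condition that they impose on the target vertex is imposed here on every mixed vertex.

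**Assumption 2 (Sparsity and layers).** $\rho\le1$, $n\rho/\log n\to\infty$, and $1/\rho\le m\le n^2\rho$.

**Assumption 3 (Priors).** The densities $\pi_z,\pi_\beta,\pi_\theta$ are fixed, positive and continuously differentiable on $\Delta_0,\mathcal B,\mathcal I$, respectively. The first two are invariant under relabeling of the communities.

**Theorem 4.1 (Joint BvM theorem).** *Suppose Assumptions 1–3 hold and $\pi_\theta$ is log-uniform. With probability tending to one, the most probable configuration is the true one. Moreover,*
$$
d_{\mathrm{TV}}\big(\Pi,\ \mathrm N(x_0+F^{-1}S,F^{-1})\big)=O_p\left(\frac1{\sqrt{m\rho}}+\sqrt{\frac m{n^2\rho}}\right).
$$
*If $\widehat x$ is the mean of $\Pi^\circ$, there is a coupling with $\xi\sim\mathrm N(0,I_p)$ under which $|F^{1/2}(\widehat x-x_0)-\xi|=O_p(\varepsilon_n)$.*

For dense layers, the error vanishes whenever $1\ll m\ll n^2$. The norm in the second assertion is the unnormalized Euclidean norm on $\mathbb R^p$.

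**Theorem 4.2 (Joint variational BvM theorem).** *Under the conditions of Theorem 4.1, for any sequence of ranks $r\ge1$,*
$$
d_{\mathrm{TV}}(\widehat q_r,\Pi)+d_{\mathrm{TV}}(\widehat q_r,\gamma)=O_p(\varepsilon_n+r^{-1/2}).
$$

In growing dimension, a Gaussian posterior does not by itself guarantee frequentist coverage. The next result supplies that guarantee.

**Theorem 4.3 (Coverage).** *Suppose the conditions of Theorem 4.1 hold and $\varepsilon_n\to0$. Let $Q$ be $\Pi^\circ$, or $\widehat q_r$ with $r\to\infty$, and let $\widehat x$ be its mean. Let $T_n$ be deterministic nonconstant polynomials on $\mathbb R^p$ of bounded degree. For $\alpha\in(0,1)$, let $\widehat c$ be the $(1-\alpha)$-quantile of $T_n(x-\widehat x)$ under $x\sim Q$. Then*
$$
\mathbb P_0\{T_n(x_0-\widehat x)\le\widehat c\}\to1-\alpha .
$$
*If $Q=\Pi^\circ$ and $\varepsilon_n\sqrt{\log n}\to0$, the same holds when $T_n$ is a maximum of polynomially many nonzero deterministic linear forms.*

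This covers every linear functional and every ellipsoid of deterministic shape. The last assertion gives simultaneous intervals for all memberships and all their pairwise differences.

**Remark 1 (Vertex-wise inference).** By Proposition 3.1 and Pinsker's inequality, the posterior of any $k$ given mixed vertices is within $O_p(\varepsilon_n+k/n)$ of $\prod_i\mathrm N(\mu_i,\Gamma_i^{-1})$. When $\varepsilon_n\to0$, the vertex-wise covariance is therefore correct for any $o(n)$ vertices jointly.

## 5 A Two-Community Example

One family of networks gives all the lower bounds. Let $d=2$, $\theta_{0i}^{(t)}=\theta_*$ and $\beta_0^{(t)}=\beta_*\ne1$. Let $|\mathcal N_1|=|\mathcal N_2|$ and $|\mathcal M|/n\to\tau\in(0,1-2c_0)$, and give every mixed vertex the profile $(y,1-y)$. We take $\theta_*,\beta_*,y$ interior to their ranges, so that Assumption 1 holds for large $n$.

**Proposition 5.1 (Necessity of dependence across vertices).** *Let $y=1/2$. Suppose the conditions of Theorem 4.1 hold and $\varepsilon_n\to0$. The ratio of the variance of the community size $\sum_iz_{i1}$ under $\gamma$ to its variance under $\prod_i\mathrm N(\mu_i,\Gamma_i^{-1})$ tends to*
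$$
\mathcal V=1+\frac{\tau(1+\beta_*)}{2(1-\tau)} .
$$
*Moreover, uniformly over all laws $q$ under which the rows of $Z$ are independent,*
$$
d_{\mathrm{TV}}(q,\Pi)\ge\frac1{6\pi}\arcsin\frac{\mathcal V-1}{\mathcal V+1}-o_p(1).
$$

Intervals for the community size built from the vertex-wise variances are thus too short by the factor $\sqrt{\mathcal V}$.

**Theorem 5.2 (Sharpness).** *Suppose Assumptions 2 and 3 hold, $y\neq1/2$, and $\tau>0$ is sufficiently small.*

*(a) If $\varepsilon_n\to0$ and $\pi_\theta$ is not log-uniform, then $\theta_*$ can be chosen so that $d_{\mathrm{TV}}(\Pi,\gamma)\to1$ in probability.*

*For log-uniform $\pi_\theta$, there are constants $c,C>0$ such that the following hold with probability at least $1/2$ for all large $n$.*

*(b) If $m\rho\ge C$ and $m/n\to0$, then $d_{\mathrm{TV}}(\Pi,\nu)\ge c(m\rho)^{-1/2}$ for every Gaussian law $\nu$.*

*(c) If $m\le n^2\rho/C$ and $m/n\to\infty$, then the posteriors obtained from $\pi_\beta$ and from the density proportional to $e^\beta\pi_\beta(\beta)$ are at total variation distance at least $c\{m/(n^2\rho)\}^{1/2}$.*

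Consequently, neither limit in $1/\rho\ll m\ll n^2\rho$ can be replaced by an inequality with a large constant. At the lower end the posterior is not Gaussian. At the upper end it retains the influence of the prior on the block matrices.

## 6 Conclusion

In the Poisson ML-DCMM model with log-uniform degree priors, pooling $1/\rho\ll m\ll n^2\rho$ layers makes the posterior of the entire membership matrix Gaussian and calibrated. A variational family reproduces it by adding a low-rank term to the vertex-wise precision.

Several questions are left open. The bias cancellation in Lemma E.1 uses the Poisson likelihood, and we do not know which prior, if any, plays the same role for binary edges. Mixed profiles on the faces of the simplex are excluded. Finally, our results concern the posterior and the variational optimum, and they give no convergence guarantee for an algorithm that computes either.

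# Supplementary Material

## A Additional Notations

Translate coordinates so that $x_0=0$. Then $z_i=z_{0i}+Jx_i$, where $J=[I_{d-1},-\mathbf 1]^{\mathrm T}$ and $x_i=0$ for pure vertices. Let $K=K_\delta$ be the set of matrices with the true configuration and $\max_i|x_i|\le\delta$, where $\delta$ is a small constant. A subscript $K$ on a law means conditioning on $K$.

Put $E^{(t)}=A^{(t)}-P_0^{(t)}$ and $A^+=\sum_tA^{(t)}$. Assumption 2 gives $\lambda\ge n$, $m\le n^2$ and
$$
n/\lambda+m/N+1/(n\rho)\le\varepsilon_n^2 .
$$

When working with one layer we drop $t$. Let $D_i=\sum_jA_{ij}$ and $u=n^{-1}\sum_j\theta_jz_j$. Up to a constant, the log-likelihood of the layer is
$$
\ell=\sum_iD_i\log\theta_i+\frac12\sum_{i,j}A_{ij}\log(z_i^{\mathrm T}Bz_j)-\frac N2u^{\mathrm T}Bu .
$$
The vector $\zeta=(u,\beta)$ has fixed dimension. It lies in the compact convex set $\{u\ge0:\mathbf 1^{\mathrm T}u\in\mathcal I\}\times\mathcal B$, on which all denominators below are bounded away from zero. Define
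$$
w_i=\frac{J^{\mathrm T}Bu}{z_i^{\mathrm T}Bu},\qquad
\psi(z_i,z_j,\zeta)=\frac{J^{\mathrm T}Bz_j}{z_i^{\mathrm T}Bz_j}-w_i,\qquad
\Psi_i(x,\zeta)=\sum_jA_{ij}\psi(z_i,z_j,\zeta),
$$
and let $\Psi=(\Psi_i)_{i\in\mathcal M}$. Define $G(x,\zeta)=(G_u,G_\beta)$ by
$$
G_u=\frac1N\sum_i\frac{D_iz_i}{z_i^{\mathrm T}Bu}-u,\qquad
G_{\beta,kl}=\frac1N\sum_{i,j}\frac{A_{ij}z_{ik}z_{jl}}{z_i^{\mathrm T}Bz_j}-u_ku_l .
$$
With $R_i=\theta_i\partial_{\theta_i}\ell=D_i-n\rho\,\theta_iz_i^{\mathrm T}Bu$, direct differentiation gives
$$
\nabla_{x_i}\ell=\Psi_i+w_iR_i,\qquad NG_u=\sum_i\frac{R_iz_i}{z_i^{\mathrm T}Bu},\qquad NG_\beta=\nabla_\beta\ell. \tag{A.1}
$$

The symbols $\partial_1\psi$ and $\partial_2\psi$ denote derivatives in the $x$-coordinates of the first and second arguments. At the truth, put $U=\partial_\zeta\Psi$, $H=\partial_\zeta G$ and $V=\partial_xG$, with expectations $\bar U,\bar H,\bar V$. The blocks belonging to vertex $i$ satisfy
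$$
\bar U_i=O(n\rho),\qquad\bar V_i=O(1/n). \tag{A.2}
$$
Finally, with $\psi_{ij}^{(t)}=\psi(z_{0i},z_{0j},\zeta_0^{(t)})$,
$$
\Gamma_i=\sum_{t,j}P^{(t)}_{0ij}\psi^{(t)}_{ij}\psi_{ij}^{(t)\mathrm T}=-\sum_{t,j}P^{(t)}_{0ij}\,\partial_1\psi^{(t)}_{ij}. \tag{A.3}
$$
The second equality uses $\sum_jP_{0ij}\psi_{ij}=0$ in each layer.

## B Auxiliary Results

**Result B.1** (Talagrand, 1996; Otto and Villani, 2000; Brascamp and Lieb, 1976). Let $\nu$ be a Gaussian law with precision at least $\omega I$, conditioned on a convex body. Then $W_2^2(\nu',\nu)\le2D_{\mathrm{KL}}(\nu'\|\nu)/\omega$ for all $\nu'$, and $\mathrm{Var}_\nu f\le\omega^{-1}\int|\nabla f|^2d\nu$.

**Result B.2** (Latała, 2005). A matrix $X$ with independent centered entries satisfies
$$
\mathbb E\|X\|_2\lesssim\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}.
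$$

**Result B.3** (Bonis, 2020, Theorem 1). If $X_1,\dots,X_k\in\mathbb R^p$ are i.i.d. and centered, with identity covariance and finite fourth moments, then
$$
W_2\Big(k^{-1/2}\sum_lX_l,\ \xi\Big)\le14\,p^{1/4}k^{-1/2}\big\|\mathbb E(|X_1|^2X_1X_1^{\mathrm T})\big\|_{\mathrm F}^{1/2}.
$$

**Result B.4** (Carbery and Wright, 2001; Nazarov's inequality, see Chernozhukov et al., 2017). If $f$ is a polynomial of degree at most $k$ with $\mathrm{Var}f(\xi)=1$, then $\sup_c\mathbb P(|f(\xi)-c|\le\eta)\lesssim k\eta^{1/k}$. If $Y_1,\dots,Y_k$ are jointly Gaussian and each is standard, then for all $y\in\mathbb R^k$,
$$
\mathbb P(Y_l\le y_l+\eta\ \forall l)-\mathbb P(Y_l\le y_l\ \forall l)\le\eta(\sqrt{2\log k}+2).
$$

**Result B.5** (Arbas et al., 2023, Theorem 1.8). If $\mathrm N(0,I)$ and $\mathrm N(b,\Sigma)$ are at total variation distance $s<1/600$, then $\max(|b|,\|\Sigma-I\|_{\mathrm F})\le200s$.

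The next lemma lets us evaluate the error in the score under the Gaussian law rather than under the posterior.

**Lemma B.6.** *Let $\nu$ be as in Result B.1, and let $\nu'=e^f\nu$ be a probability measure with $f\in C^1$. Suppose $|\nabla f|\le\Lambda$, where $\Lambda$ is $(\omega/2)$-Lipschitz on the support of $\nu$. Then*
$$
D_{\mathrm{KL}}(\nu'\|\nu)+D_{\mathrm{KL}}(\nu\|\nu')\le\frac8\omega\int\Lambda^2d\nu .
$$

**Proof.** Let $(X,Y)$ be an optimal coupling of $(\nu',\nu)$. The left side is $\mathcal J=\mathbb E\{f(X)-f(Y)\}$. Integration along a segment gives $f(X)-f(Y)\le\Lambda(Y)|X-Y|+\omega|X-Y|^2/4$. Result B.1 gives $\mathbb E|X-Y|^2\le2\mathcal J/\omega$. Hence $\mathcal J\le\|\Lambda\|_{L^2(\nu)}(2\mathcal J/\omega)^{1/2}+\mathcal J/2$, which is the claim. ∎

We also need concentration bounds. Consider a linear form in centered independent Poisson variables, with bounded coefficients and total mean $O(s)$, where $s\ge1$. Its second and fourth moments are $O(s)$ and $O(s^2)$. By Bernstein's inequality, it exceeds $\eta s$ in absolute value with probability at most $2e^{-c_\eta s}$. Consequently there is an event $\mathcal E$, with probability tending to one, on which
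$$
\max_{i,t}\Big|\sum_jE^{(t)}_{ij}c_{ij}^{(t)}\Big|=o(n\rho), \tag{B.1}
$$
$$
\max_t\,\sup\Big|\sum_{i,j}E^{(t)}_{ij}\log\frac{P^{(t)}_{ij}}{P^{(t)}_{0ij}}\Big|=o(N),\qquad
\max_i\sum_j(A^+_{ij})^2\lesssim n(m\rho)^2. \tag{B.2}
$$

We require (B.1) for the finitely many bounded deterministic arrays used below. By a finite net, we may also require it uniformly in $z\in\Delta$ for $c_{ij}^{(t)}=\log(z^{\mathrm T}B_0^{(t)}z_{0j})$. In particular, $D_i^{(t)}\asymp n\rho$ and $\|A^+\|_2\lesssim\lambda$ on $\mathcal E$.

The supremum in (B.2) is over the parameter space. An $\eta$-net for one layer in the maximum norm has $e^{O(n)}=e^{o(N)}$ points, and discretization costs $O(\eta N)$. This gives the first bound. For the second, the variables $A^+_{ij}/(m\rho)$ are independent over $j$ and have bounded moments of every order. A fourth-moment inequality gives failure probability $O(n^{-2})$ for each $i$.

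Below, pointwise bounds on random quantities are asserted on $\mathcal E$ for large $n$.

## C Proof of Proposition 3.1

Fix a layer and evaluate everything at the truth. A *direction* is a triple $(v,\alpha,\dot\beta)$ giving the rates of change of $x$, $(\log\theta_i)_i$ and $\beta$, with $v_i=0$ for pure $i$. Its score is $\frac12\sum_{i,j}E_{ij}h_{ij}$, where
$$
h_{ij}=\alpha_i+\alpha_j+\frac{v_i^{\mathrm T}J^{\mathrm T}Bz_j+z_i^{\mathrm T}BJv_j+z_i^{\mathrm T}\dot Bz_j}{z_i^{\mathrm T}Bz_j}.
$$

**Information bound.** The variance of the score satisfies
$$
\frac12\sum_{i,j}P_{ij}h_{ij}^2\gtrsim n\rho\,(|v|^2+|\alpha|^2+n|\dot\beta|^2). \tag{C.1}
$$
Indeed, pairs within $\mathcal N_k$ contribute $\sum(\alpha_i+\alpha_j)^2\ge2|\mathcal N_k|\sum_{i\in\mathcal N_k}\alpha_i^2$, which controls $\alpha$ on the pure vertices. On $\mathcal N_k\times\mathcal N_l$ we have $h_{ij}=\alpha_i+\alpha_j+\dot B_{kl}/B_{kl}$, which then controls $n^2|\dot\beta|^2$.

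After these terms are subtracted, the pairs in $\mathcal M\times\mathcal N_k$, $k\le d$, control $n\sum_{i\in\mathcal M}|B(\alpha_iz_i+Jv_i)|^2$. Since $B$ is well conditioned and $\mathbf 1^{\mathrm T}(\alpha_iz_i+Jv_i)=\alpha_i$, this proves (C.1). The last step, applied with $\alpha_i=-v_i^{\mathrm T}w_i$, also gives $\Gamma_i\succeq c\lambda I$.

**Efficient score.** Both $\Psi$ and $G$ have mean zero under the parameter value at which they are evaluated. Differentiating this identity along a direction gives, for $\Theta\in\{\Psi,G\}$,
$$
\mathrm{Cov}(\Theta,\text{score})=-\mathbb E(\partial_x\Theta)v-\mathbb E(\partial_\zeta\Theta)\dot\zeta, \tag{C.2}
$$
where $\dot\zeta$ is the induced rate of change of $\zeta$.

By (A.1), for $b=(b_u,b_\beta)$ the variable $Nb^{\mathrm T}G$ is the score of the direction
$$
v=0,\qquad\alpha_i=b_u^{\mathrm T}z_i/(z_i^{\mathrm T}Bu),\qquad\dot\beta=b_\beta .
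$$
For this direction $\dot\zeta=Lb$ with a bounded matrix $L$, so (C.2) gives $N\,\mathrm{Var}(G)=-\bar HL$. By (C.1) and the pure vertices, $N\,\mathrm{Var}(G)\succeq cI$. Hence $\|\bar H^{-1}\|_2\lesssim1$.

By (C.2), $\Psi-\bar U\bar H^{-1}G$ is uncorrelated with every nuisance score. By (A.1), it differs from $\nabla_x\ell$ by nuisance scores. It is therefore the efficient score of the layer, and its variance equals its covariance with $\nabla_x\ell$. Summing over layers and using (C.2) again,
$$
S=\sum_t\big(\Psi-\bar U\bar H^{-1}G\big)^{(t)},\qquad
F=\sum_t\big(-\mathbb E\,\partial_x\Psi+\bar U\bar H^{-1}\bar V\big)^{(t)}. \tag{C.3}
$$

The contribution of one layer to $v^{\mathrm T}Fv$ is the minimum of the left side of (C.1) over $(\alpha,\dot\beta)$. Thus $F\succeq c\lambda I$. The minimizer is the *least favorable direction*. By (A.1), (C.2) and (C.3), it satisfies
$$
\alpha_i=-v_i^{\mathrm T}w_i-\frac{b_u^{\mathrm T}z_i}{z_i^{\mathrm T}Bu}\quad\text{with } b^{\mathrm T}=\frac{v^{\mathrm T}\bar U\bar H^{-1}}N,
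\qquad \dot\zeta=-\bar H^{-1}\bar Vv. \tag{C.4}
$$

**Structure of $F$.** By (A.3) and (C.3),
$$
W:=F-\Gamma=\sum_t\big(-[P_{ij}\partial_2\psi_{ij}]_{i,j\in\mathcal M}+\bar U\bar H^{-1}\bar V\big)^{(t)} .
$$
Its entries are $O(m\rho)=O(\lambda/n)$ by (A.2). Since $\|\Gamma\|_2\lesssim\lambda$, also $\|F\|_2\lesssim\lambda$.

In each layer, the second matrix has bounded rank and norm $O(n\rho)$. The first has blocks $\rho\theta_i\theta_jk(z_i,z_j)$, where $k$ is smooth near $\Delta\times\Delta$, uniformly in $t$. Multiply $k$ by a smooth cutoff and expand it in a Fourier series. The coefficients have bounded absolute sum, and each term gives a matrix of bounded rank with norm $O(n\rho)$ times its coefficient. Hence $\|W\|_*\lesssim\lambda$.

Finally, the identity
$$
F^{-1}-\Gamma^{-1}=-\Gamma^{-1}W\Gamma^{-1}+\Gamma^{-1}WF^{-1}W\Gamma^{-1}
$$
gives the last assertion, because the rows of $W$ have norm $O(\lambda/\sqrt n)$. ∎

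## D Localization of the Posterior

This section allows any $\pi_\theta$ satisfying Assumption 3. Put $\mathcal D_t=\|P^{(t)}-P_0^{(t)}\|_{\mathrm F}^2/(n\rho)^2$.

**Lemma D.1 (Stable identifiability).** *For each $\eta>0$ there is $\eta'>0$ with the following property. If a parameter has $\mathcal D_t\le\eta'$, then after a relabeling of its communities,*
$$
\frac1n\sum_i\big(|z_i-z_{0i}|+|\theta_i^{(t)}-\theta_{0i}^{(t)}|\big)+|\beta^{(t)}-\beta_0^{(t)}|\le\eta .
$$

**Proof.** Otherwise there is a sequence of counterexamples with $\mathcal D_t\to0$. Along a subsequence, the block matrices converge to $B$ and $B_0$, and the empirical law of $(\theta_iz_i,\theta_{0i}z_{0i})$ converges weakly. Any two points $(s,s_0)$ and $(s',s_0')$ in the support of the limit satisfy $s^{\mathrm T}Bs'=s_0^{\mathrm T}B_0s_0'$. Both marginals give mass at least $c_0$ to each segment $\mathcal Ie_k$.

Choose $d$ support points whose second components lie on the $d$ axes. Since $B_0$ is invertible, it follows that $s_0=Ls$ on the support for some matrix $L$. This matrix is invertible because the vectors $s_0$ span $\mathbb R^d$.

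Both $s$ and $s_0$ are nonnegative and take values on every axis. Hence $L$ and $L^{-1}$ have nonnegative entries, so $L$ is a permutation matrix times a positive diagonal matrix. The identity $B=L^{\mathrm T}B_0L$ and the unit diagonals force $L$ to be a permutation. After this relabeling the displayed quantity tends to zero, a contradiction. ∎

**Lemma D.2 (Localization).** *Suppose Assumptions 1–3 hold.*

*(a) For each $\eta>0$ and all sufficiently small $\delta>0$, uniformly in $x\in K_\delta$ and $t$, the conditional posterior probability given $x$ of*
$$
|\zeta^{(t)}-\zeta_0^{(t)}|+\max_i|\theta_i^{(t)}-\theta_{0i}^{(t)}|>\eta
$$
*is at most $e^{-cn\rho}$.*

*(b) For each $\delta>0$, $\Pi(K_\delta^c)\le e^{-c\lambda}$.*

**Proof.** All edge means are of order $\rho$. By (B.2), the log-likelihood ratio of layer $t$ against the truth therefore satisfies, uniformly,
$$
-CN\mathcal D_t-o(N)\le\ell^{(t)}-\ell_0^{(t)}\le-cN\mathcal D_t+o(N). \tag{D.1}
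$$
Let $\eta_1$ be a small constant, and let $\eta_1'$ be given by Lemma D.1.

(a) Given $x$, the layers are independent under the posterior. The set of $(\theta,\beta)$ within $\delta$ of the truth in every coordinate has prior mass at least $e^{-O(n)}$, and on it $\mathcal D_t\lesssim\delta^2$. Since $n=o(N)$, (D.1) shows that for small $\delta$ the event $\mathcal D_t>\eta_1'$ has conditional probability at most $e^{-cN}$.

Off this event Lemma D.1 applies. The relabeling is the identity because $Z$ has the true configuration. In particular, $|\zeta-\zeta_0|\lesssim\eta_1$.

Now fix $i$, and condition also on values of $\beta$ and $(\theta_j)_{j\ne i}$ with $|\beta-\beta_0|+n^{-1}\sum_{j\ne i}|\theta_j-\theta_{0j}|\le\eta_1$. Up to a constant, the log-likelihood in $\theta_i$ is
$$
n\rho\,z_{0i}^{\mathrm T}B_0u_0\,\{\theta_{0i}\log\theta_i-\theta_i+O(\eta_1+\delta)+o(1)\}.
$$
The function $\theta_{0i}\log\theta-\theta$ is strongly concave on $\mathcal I$ with maximum at $\theta_{0i}$. If $\eta_1+\delta$ is small relative to $\eta^2$, then $|\theta_i-\theta_{0i}|>\eta/2$ has conditional probability at most $e^{-cn\rho}$. A union bound over $i$ proves (a).

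(b) We work with the posterior before the labels are ordered, which is invariant under relabeling. A fixed coordinatewise neighborhood of the truth has prior mass at least $e^{-O(mn)}$. By (D.1), the event $m^{-1}\sum_t\mathcal D_t>\eta_1\eta_1'$ thus has posterior probability at most $e^{-cmN}$.

Off this event, Lemma D.1 applies to all but $\eta_1m$ layers. For $\eta_1<c_0/2$, only one relabeling can bring $Z$ within $\eta_1$ of $Z_0$, so it is common to these layers. After this relabeling,
$$
\frac1n\sum_j|z_j-z_{0j}|+\frac1m\sum_t\Big(|\beta^{(t)}-\beta^{(t)}_0|+\frac1n\sum_j|\theta_j^{(t)}-\theta_{0j}^{(t)}|\Big)\lesssim\eta_1. \tag{D.2}
$$
By symmetry, it suffices to bound the probability that (D.2) holds and $|z_i-z_{0i}|>\delta$ for some $i$. We may take $\delta<c_0$, so that $\max_i|z_i-z_{0i}|\le\delta$ implies $Z\in K_\delta$.

Fix $i$. Condition on all parameters except $z_i$ and $(\theta_i^{(t)})_t$, at values satisfying (D.2) with the terms $j=i$ omitted. All but $O(\eta_1n)$ true pure vertices are then correctly assigned. The constraint on the numbers of pure vertices therefore does not restrict $z_i$.

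Up to a constant and an error $O(A^+_{ii}+m\rho)=o(\lambda)$, the conditional log-likelihood is
$$
\sum_t\sum_{j\neq i}\big\{A_{ij}^{(t)}\log(\theta_i^{(t)}z_i^{\mathrm T}B^{(t)}z_j)-\rho\,\theta_i^{(t)}\theta_j^{(t)}z_i^{\mathrm T}B^{(t)}z_j\big\}.
$$
By (B.2) and Cauchy–Schwarz, replacing the conditioned parameters by their true values changes this by at most
$$
C\sum_{j\neq i}A^+_{ij}|z_j-z_{0j}|+C\eta_1\lambda\lesssim\lambda\sqrt{\eta_1}.
$$
Replacing $A$ by its mean then costs $o(\lambda)$, by (B.1).

What remains is a constant minus a sum of Poisson divergences. By Assumption 1, this sum is of order $n\rho\sum_t|\theta_i^{(t)}z_i-\theta_{0i}^{(t)}z_{0i}|^2$, which is at least $c\lambda|z_i-z_{0i}|^2$. A fixed coordinatewise neighborhood of the true parameters of vertex $i$ has prior mass at least $e^{-O(m)}$, and $m=o(\lambda)$. For small $\eta_1$, the conditional probability of $|z_i-z_{0i}|>\delta$ is thus at most $e^{-c\lambda}$. A union bound completes the proof. ∎

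## E First-Order Expansion of the Marginal Score

On $\mathcal E$, for $x\in K$ and $|\zeta-\zeta_0|\le\eta$,
$$
\|\partial_\zeta G(x,\zeta)-\bar H\|_2\le C(\eta+\delta)+o(1),\qquad|G(x,\zeta_0)|\le C\delta+o(1).
$$
Choose $\eta$ small, and then $\delta$ small. The map $\zeta\mapsto\zeta-\bar H^{-1}G(x,\zeta)$ is then a $\frac12$-contraction of this ball into itself. So $G(x,\cdot)$ has a unique zero $\widehat\zeta(x)$ there, which is smooth in $x$. On the ball,
$$
\|(\partial_\zeta G)^{-1}\|_2\lesssim1,\qquad|\zeta-\widehat\zeta(x)|\lesssim|G(x,\zeta)|. \tag{E.1}
$$
Define the profile score
$$
\Phi(x)=\sum_t\Psi^{(t)}\big(x,\widehat\zeta^{(t)}(x)\big).
$$

Let $\pi(x)$ be the density of $\Pi$ on $K$, and let $\langle\cdot\rangle$ be the conditional posterior expectation in one layer given $x$. Put $\kappa(\theta)=1+\theta\pi_\theta'(\theta)/\pi_\theta(\theta)$. The prior is log-uniform exactly when $\kappa\equiv0$.

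The next lemma is the central step. It shows that under the log-uniform prior, integrating out a layer changes the profile score of each vertex by only $O(1/n)$.

**Lemma E.1 (Integration by parts).** *Suppose Assumptions 1–3 hold. Let $\varphi(\zeta)$ be bounded with bounded gradient; it may depend on $x$ and the data. Uniformly over $x\in K$, vertices and layers,*
$$
\langle\{R_i+\kappa(\theta_i)\}\varphi\rangle=O(1/n),\qquad\langle G_\beta\,\varphi\rangle=O(1/N). \tag{E.2}
$$
*If $\pi_\theta$ is log-uniform, then*
$$
|\langle\zeta\rangle-\widehat\zeta|+\langle|\zeta-\widehat\zeta|^2\rangle\lesssim1/N, \tag{E.3}
$$
$$
\nabla_{x_i}\log\pi(x)=\Phi_i(x)+\nabla_{x_i}\log\pi_z(z_i)+O(m/n). \tag{E.4}
$$

**Proof.** Let $\chi$ be a smooth function that vanishes at the endpoints of $\mathcal I$ and equals one at distance at least $c_1/2$ from them. Integration by parts in $\log\theta_i$ gives
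$$
\big\langle\{R_i+\kappa(\theta_i)\}\chi(\theta_i)\varphi\big\rangle=-\big\langle\theta_i\partial_{\theta_i}\{\chi(\theta_i)\varphi\}\big\rangle .
$$
Here $\partial_{\theta_i}\varphi=z_i^{\mathrm T}\nabla_u\varphi/n=O(1/n)$. By Lemma D.2(a), removing $\chi$ costs $O(n\rho\,e^{-cn\rho})=O(1/n)$. This proves the first part of (E.2). The same argument in each coordinate of $\beta$, with $\nabla_\beta\ell=NG_\beta$, proves the second.

Now let $\kappa\equiv0$. Apply (E.2) to the coordinates of $\varphi z_i/(z_i^{\mathrm T}Bu)$ and sum over $i$. By (A.1), this gives $\langle G\varphi\rangle=O(1/N)$. Taking for $\varphi$ the constant one and the coordinates of $G$, we get
$$
|\langle G\rangle|+\langle|G|^2\rangle\lesssim1/N .
$$
By (E.1) and Lemma D.2(a), $\langle|\zeta-\widehat\zeta|^2\rangle\lesssim1/N$. Taylor expansion at $\widehat\zeta$ gives $\langle G\rangle=\partial_\zeta G\,(\langle\zeta\rangle-\widehat\zeta)+O(1/N)$, and (E.3) follows.

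The first two $\zeta$-derivatives of $\Psi_i$ are $O(n\rho)$. Hence (E.3) gives $\langle\Psi_i\rangle=\Psi_i(x,\widehat\zeta)+O(1/n)$. Also $\langle w_iR_i\rangle=O(1/n)$ by (E.2). Since
$$
\nabla_{x_i}\log\pi=\nabla_{x_i}\log\pi_z+\sum_t\langle\nabla_{x_i}\ell^{(t)}\rangle,
$$
(A.1) yields (E.4). ∎

**Lemma E.2 (Profile score).** *Suppose Assumptions 1 and 2 hold. There are a random vector $g$, a random block-diagonal matrix $M=\mathrm{diag}(M_i)$ and a random matrix $M'$ such that, for all $x\in K$,*
$$
|\Phi(x)-S+Fx-g-(M+M')x|\le C\lambda\Big(\sum_i|x_i|^4\Big)^{1/2}.
$$
*The constant $C$ does not depend on $\delta$, and*
$$
|g|=O_p(\sqrt\lambda\,\varepsilon_n),\qquad\mathbb E_0\|M_i\|_2^4\lesssim\lambda^2,\qquad\|M'\|_2=O_p(\lambda\varepsilon_n/\sqrt n).
$$

**Proof.** We take $g=\Phi(0)-S$ and $M+M'=\partial_x\Phi(0)+F$.

*Second-order term.* Differentiate $G(sx,\widehat\zeta(sx))=0$ twice in $s\in[0,1]$. By (E.1) and $D_i\lesssim n\rho$, the first two derivatives of $\widehat\zeta(sx)$ are $O(|x|/\sqrt n)$ and $O(|x|^2/n)$. Therefore
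$$
\Big|\frac{d^2}{ds^2}\Phi_i(sx)\Big|\lesssim\sum_jA^+_{ij}\big(|x_i|^2+|x_j|^2+|x|^2/n\big).
$$
The remainder bound follows from $\|A^+\|_2\lesssim\lambda$, the same bound for the row sums of $A^+$, and $|x|^4\le n\sum_i|x_i|^4$.

*Constant term.* Let $\sigma_t=|G^{(t)}|+\|H^{(t)}-\bar H^{(t)}\|_2$, evaluated at the truth, so that $\mathbb E_0\sigma_t^2\lesssim1/N$. By (E.1) and Taylor expansion, $\widehat\zeta(0)-\zeta_0=-\bar H^{-1}G+O(\sigma_t^2)$. By (C.3),
$$
g_i=-\sum_t\{(U_i-\bar U_i)\bar H^{-1}G\}^{(t)}+O\Big(n\rho\sum_t\sigma_t^2\Big).
$$
The last term is $O_p(m/n)$, uniformly in $i$.

The summands in the first term are independent, and each is a product of two centered linear forms. The first form involves only the edges at $i$, and the second has coefficients $O(1/N)$. The mean and the second moment of each summand are therefore both $O(n\rho/N)=O(1/n)$. Hence
$$
|g|^2=O_p(m+m^2/n)=O_p(\lambda\varepsilon_n^2).
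$$

*Linear term.* We have
$$
\partial_x\Phi(0)=\sum_t\{\partial_x\Psi-\partial_\zeta\Psi(\partial_\zeta G)^{-1}\partial_xG\}^{(t)},
$$
evaluated at $(0,\widehat\zeta^{(t)}(0))$. The matrices $\partial_x\Psi$, $\partial_\zeta\Psi$ and $\partial_xG$ have norms $O(n\rho)$, $O(n^{3/2}\rho)$ and $O(n^{-1/2})$, and so do their $\zeta$-derivatives. Replacing $\widehat\zeta$ by $\zeta_0$ and $\partial_\zeta G$ by $\bar H$ therefore costs $O(n\rho\sum_t\sigma_t)=O_p(m\sqrt\rho)$ in spectral norm.

Put $M_i=\sum_{t,j}E_{ij}^{(t)}\partial_1\psi_{ij}^{(t)}$, which has the stated fourth moment. Then
$$
M'=\Big[\sum_tE_{ij}^{(t)}\partial_2\psi_{ij}^{(t)}\Big]_{i,j\in\mathcal M}-\sum_t\big(U\bar H^{-1}V-\bar U\bar H^{-1}\bar V\big)^{(t)}+O_p(m\sqrt\rho).
$$
Split the first matrix into its $(d-1)^2$ scalar components and their triangular parts. Each piece has independent entries with second and fourth moments $O(m\rho)$ and $O\{(m\rho)^2\}$. By Result B.2, its norm is $O_p(\sqrt\lambda)$.

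For the second matrix, note that $\mathbb E_0\|U-\bar U\|_{\mathrm F}^4\lesssim N^2$ and $\mathbb E_0\|V-\bar V\|_{\mathrm F}^4\lesssim N^{-2}$. With (A.2), each summand has expected squared Frobenius norm $O(n\rho)$. Its mean has blocks $O\{(n\rho1_{i=j}+\rho)/N\}$, and so has norm $O(1/n)$. By independence across layers, the sum has norm $O_p(\sqrt\lambda+m/n)$.

Thus $\|M'\|_2=O_p(\sqrt\lambda+m\sqrt\rho)$. Finally, $n(\lambda+m^2\rho)/\lambda^2=n/\lambda+1/(n\rho)\le\varepsilon_n^2$. ∎

## F Proofs of Theorems 4.1–4.3

By (C.3) and (A.2), $S$ is a sum of centered independent Poisson variables multiplied by vectors of bounded norm. Hence
$$
F^{-1/2}S=\sum_e(Y_e-a_e)y_e,\qquad|y_e|^2\lesssim1/\lambda,\qquad\sum_ea_ey_ey_e^{\mathrm T}=I_p, \tag{F.1}
$$
where the $Y_e\sim\mathrm{Poisson}(a_e)$ are independent. Every unit projection of this vector has variance one and fourth cumulant $O(1/\lambda)$. It follows that
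$$
\mathbb E_0|\mu_i|^4\lesssim\lambda^{-2},\qquad\max_i|\mu_i|=O_p(n^{1/4}\lambda^{-1/2})=o_p(1).
$$

**Lemma F.1.** *Assume the conditions of Theorem 4.1, and let $\delta$ and $c_2$ be small constants. Let $\Omega$ be deterministic and symmetric with $\|\Omega-F\|_2\le c_2\lambda$. Put $\nu=\mathrm N(\mu,\Omega^{-1})$ and $f=\log(d\Pi_K/d\nu_K)$. Then $\nu(K_{\delta/2}^c)\le e^{-c\lambda}$ with probability tending to one, and*
$$
D_{\mathrm{KL}}(\nu_K\|\Pi_K)+\mathrm{Var}_{\nu_K}f+\lambda W_2^2(\Pi_K,\nu_K)=O_p\big(\varepsilon_n^2+\|\Omega-F\|_{\mathrm F}^2/\lambda^2\big).
$$

**Proof.** The first claim is a Gaussian tail bound. Since $S-Fx=-F(x-\mu)$, (E.4) and Lemma E.2 give $|\nabla f|\le\Lambda$ on $K$, where
$$
\Lambda(x)=|g|+C\sqrt n\Big(1+\frac mn\Big)+|Mx|+\|M'\|_2|x|+C\lambda\Big(\sum_i|x_i|^4\Big)^{1/2}+|(\Omega-F)(x-\mu)|.
$$

The function $(\sum_i|x_i|^4)^{1/2}$ is $2\delta$-Lipschitz on $K$. Also $\|M\|_2=O_p(n^{1/4}\sqrt\lambda)=o_p(\lambda)$ and $\|M'\|_2=o_p(\lambda)$. So $\Lambda$ has Lipschitz constant at most $\{2C\delta+c_2+o_p(1)\}\lambda$ on $K$. With probability tending to one, this is less than half the smallest eigenvalue of $\Omega$.

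Next, $\int|x_i|^kd\nu\lesssim|\mu_i|^k+\lambda^{-k/2}$ for $k=2,4$. The fourth-moment bounds on $\mu_i$ and $M_i$, with Cauchy–Schwarz, give
$$
\mathbb E_0\int\Big(|Mx|^2+\lambda|x|^2+\lambda^2\sum_i|x_i|^4\Big)d\nu\lesssim n .
$$
Since $n+m^2/n\le\lambda\varepsilon_n^2$, we obtain
$$
\int\Lambda^2d\nu_K=O_p\big(\lambda\varepsilon_n^2+\|\Omega-F\|_{\mathrm F}^2/\lambda\big).
$$
Lemma B.6 and Result B.1 complete the proof. ∎

**Proof of Theorem 4.1.** The claim about the configuration follows from Lemma D.2(b). Apply Lemma F.1 with $\Omega=F$. Both $\Pi$ and $\gamma$ give exponentially small mass to $K^c$, so Pinsker's inequality yields the total variation bound. Conditioning on $K$ changes the means of $\Pi^\circ$ and $\gamma$ by exponentially small amounts. The Wasserstein bound therefore gives
$$
|F^{1/2}(\widehat x-\mu)|=O_p(\varepsilon_n). \tag{F.2}
$$

It remains to couple $F^{1/2}\mu=F^{-1/2}S$ with $\xi$. Split each Poisson variable in (F.1) into $k$ i.i.d. parts. This writes $F^{-1/2}S=k^{-1/2}\sum_lX_l$ as in Result B.3. As $k\to\infty$,
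$$
k^{-1}\mathbb E(|X_1|^2X_1X_1^{\mathrm T})\to\sum_ea_e|y_e|^2y_ey_e^{\mathrm T}\preceq(C/\lambda)I_p .
$$
Hence $W_2(F^{-1/2}S,\xi)\lesssim\sqrt{p/\lambda}\lesssim\varepsilon_n$. ∎

**Proof of Theorem 4.2.** The claim is trivial when $r$ is below a fixed constant, so let $r$ be large. Let $W_r$ retain the $r$ eigenvalues of $W=F-\Gamma$ that are largest in absolute value. Since $\|W\|_*\lesssim\lambda$,
$$
\|W-W_r\|_2\lesssim\lambda/r,\qquad\|W-W_r\|_{\mathrm F}^2\lesssim\lambda^2/r .
$$
Take $\Omega=\Gamma+W_r$ in Lemma F.1, and let $q\in\mathcal Q_r$ be $\nu$ conditioned on the support of $\Pi^\circ$. Then
$$
D_{\mathrm{KL}}(q\|\Pi^\circ)=q(K)\Big\{D_{\mathrm{KL}}(\nu_K\|\Pi_K)+\log\frac{q(K)}{\Pi^\circ(K)}\Big\}+\int_{K^c}\log\frac{dq}{d\Pi^\circ}\,dq .
$$
Both log-densities have oscillation at most polynomial in $n$ on their common support, so their difference is polynomially bounded. Both laws give exponentially small mass to $K^c$. The divergence is therefore $O_p(\varepsilon_n^2+1/r)$, and the same holds for $\widehat q_r$ by its definition. Pinsker's inequality and Theorem 4.1 finish the proof. ∎

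**Proof of Theorem 4.3.** For both choices of $Q$ we have $|F^{1/2}(\widehat x-\mu)|=o_p(1)$. For $\Pi^\circ$ this is (F.2). Under $\widehat q_r$, the unit projections of $F^{1/2}(x-\mu)$ are log-concave and converge uniformly to $\mathrm N(0,1)$ in total variation. For log-concave laws on the line, such convergence implies convergence of the means (Cule and Samworth, 2010, Proposition 2).

By Theorems 4.1 and 4.2, each of the following can thus be coupled with a standard Gaussian vector up to an error $h$ with $|h|=o_p(1)$:

- $F^{1/2}(x-\widehat x)$ under $Q$;
- $F^{1/2}(x_0-\widehat x)$ under $\mathbb P_0$.

Let $f=T_n\circ F^{-1/2}$, scaled so that $\mathrm{Var}f(\xi)=1$. The Hermite expansion shows that each derivative tensor of $f$ of positive order has bounded expected squared Frobenius norm at $\xi$. Hence $f(\xi+h)-f(\xi)=o_p(1)$. By Result B.4, the distribution function of $f(\xi+h)$ is uniformly close to the continuous distribution function $\mathcal H_n$ of $f(\xi)$.

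Consequently $\mathcal H_n(\widehat c)\to1-\alpha$ in probability, while $\mathcal H_n\{T_n(x_0-\widehat x)\}$ is asymptotically uniform. This proves the first assertion.

For a maximum of linear forms, $\{f\le c\}$ is an intersection of half-spaces, and a perturbation $h$ moves each face by at most $|h|=O_p(\varepsilon_n)$. The second part of Result B.4 gives the same uniform approximation when $\varepsilon_n\sqrt{\log n}\to0$. ∎

## G Proofs of Proposition 5.1 and Theorem 5.2

Throughout this section $v=\mathbf 1\in\mathbb R^p$. In explicit calculations we write $\beta$ for $\beta_*$ and $\tau$ for $|\mathcal M|/n$. The least favorable direction is unique by (C.1). Its coordinates $\alpha_i$ therefore take constant values $\alpha_1,\alpha_2,\alpha_M$ on $\mathcal N_1,\mathcal N_2,\mathcal M$.

**Proof of Proposition 5.1.** Exchanging the two communities sends $v$ to $-v$. Hence $\alpha_2=-\alpha_1$ and $\alpha_M=\dot\beta=0$. Put
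$$
s=\frac{2(1-\beta)}{1+\beta},\qquad a_1=\frac{\tau(1-\tau)(1+\beta)}2,\qquad a_2=(1-\tau)^2 .
$$
Evaluating the left side of (C.1), and (A.3), gives
$$
\frac{v^{\mathrm T}Fv}{mN\theta_*^2}=\min_{\alpha_1}\{a_1(\alpha_1+s)^2+a_2\alpha_1^2\}=\frac{a_1a_2s^2}{a_1+a_2},\qquad
\frac{v^{\mathrm T}\Gamma v}{mN\theta_*^2}=a_1s^2 .
$$
By exchangeability, $v$ is an eigenvector of both matrices. The variance ratio is therefore $1+a_1/a_2\to\mathcal V$.

Split $\mathcal M$ into two halves. By exchangeability and Proposition 3.1, the sums of the $x_i$ over the two halves have limiting correlation $\varrho=(\mathcal V-1)/(\mathcal V+1)$ under $\gamma$. Each exceeds its mean with probability $1/2$, and both do so with probability $1/4+\arcsin(\varrho)/(2\pi)+o(1)$.

Under a product law $q$ these two events are independent, so their intersection has probability at most $1/4+2d_{\mathrm{TV}}(q,\gamma)$. Hence $3d_{\mathrm{TV}}(q,\gamma)\ge\arcsin(\varrho)/(2\pi)-o(1)$. Theorem 4.1 transfers the bound to $\Pi$. ∎

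**Lemma G.1.** *If $y\ne1/2$ and $\tau>0$ is small, then the following three quantities have nonzero limits:*
$$
\bar\alpha=\frac1n\sum_i\alpha_i,\qquad\dot\beta,\qquad\varkappa=\frac1{n\rho}\sum_jP_{0ij}\,\partial_1^2\psi_{ij}\quad(i\in\mathcal M).
$$

**Proof.** Put $\varpi=(1-\tau)/2$, $p_1=y+\beta(1-y)$, $p_2=\beta y+1-y$ and $p_M=yp_1+(1-y)p_2$. Index $h_{ij}$ by the types of $i$ and $j$, so that $h_{kk}=2\alpha_k$ and $h_{12}=\alpha_1+\alpha_2+\dot\beta/\beta$. The normal equations for the minimizer in (C.1) are
$$
\varpi(h_{kk}+\beta h_{12})+\tau p_kh_{kM}=0\quad(k=1,2),\qquad
\varpi(p_1h_{1M}+p_2h_{2M})+\tau p_Mh_{MM}=0,
$$
$$
\varpi^2h_{12}+\tau\varpi\{(1-y)h_{1M}+yh_{2M}\}+\tau^2y(1-y)h_{MM}=0 .
$$
At $\tau=0$, this linear system in $(\alpha_1,\alpha_2,\alpha_M,\dot\beta)$ is nonsingular and has solution zero. The solution is thus $O(\tau)$, and
$$
p_1h_{1M}=1-\beta+O(\tau),\qquad p_2h_{2M}=-(1-\beta)+O(\tau).
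$$

Let $c_*=(1-\beta)(1-2y)/(p_1p_2)\ne0$. The last equation gives $h_{12}=-2\tau c_*+O(\tau^2)$. Adding the first two gives $\alpha_1+\alpha_2=-\beta h_{12}+O(\tau^2)$. Therefore
$$
\bar\alpha=\beta c_*\tau+O(\tau^2),\qquad\dot\beta=-2\beta(1+\beta)c_*\tau+O(\tau^2).
$$
Finally, $\partial_1^2\psi_{ij}=2\{(\psi_{ij}+w_i)^3-w_i^3\}$ and $w_i=O(\tau)$. So
$$
\varkappa=\theta_*^2\{(1-\beta)^3(p_1^{-2}-p_2^{-2})+O(\tau)\},
$$
and $p_1\ne p_2$. ∎

**Lemma G.2.** *Let $\nu_k=e^{f_k}\nu_0$, $k=1,2$, be probability measures with $D_{\mathrm{KL}}(\nu_0\|\nu_k)+\mathrm{Var}_{\nu_0}f_k\le C\varepsilon^2$. Suppose some $T$ satisfies $\|T\|_{L^4(\nu_0)}\le C$ and $|\int(f_1-f_2)T\,d\nu_0|\ge c\varepsilon$. Then $d_{\mathrm{TV}}(\nu_1,\nu_2)\ge c'\varepsilon$ whenever $\varepsilon\le c'$, where $c'>0$ depends only on $c$ and $C$.*

**Proof.** Norms are taken under $\nu_0$. The function $e^{f_k}-1-f_k$ is nonnegative with integral $D_{\mathrm{KL}}(\nu_0\|\nu_k)$. With $f=f_1-f_2$, this gives $2d_{\mathrm{TV}}(\nu_1,\nu_2)\ge\|f\|_{L^1}-2C\varepsilon^2$. Also $\|f\|_{L^2}\lesssim\varepsilon$. Hölder's inequality gives $c\varepsilon\le\|f\|_{L^1}^{1/2}\|f\|_{L^2}^{1/2}\|T\|_{L^4}$, so $\|f\|_{L^1}\gtrsim\varepsilon$. ∎

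**Proof of Theorem 5.2.** We write $\iota$ for any quantity that can be made arbitrarily small, uniformly over $x\in K$, vertices and layers, by taking $\eta$ and then $\delta$ small and $n$ large.

**(a)** Choose an interior $\theta_*$ with $\kappa(\theta_*)\ne0$. For this prior, (A.1) and (E.2) give
$$
\langle|G|^2\rangle\lesssim\langle|G|\rangle/(n\rho)+1/N .
$$
Since $1/N\le(n\rho)^{-2}$, both $\langle|G|^2\rangle$ and $\langle|\zeta-\widehat\zeta|^2\rangle$ are $O\{(n\rho)^{-2}\}$.

Expand $\Psi$ and $G$ at $\widehat\zeta$. By (B.1), $v^{\mathrm T}\partial_\zeta\Psi(\partial_\zeta G)^{-1}=N(b+\iota)^{\mathrm T}$, where $b$ is the bounded vector in (C.4). Since $N/(n\rho)^2=o(n)$,
$$
\langle v^{\mathrm T}\Psi\rangle=v^{\mathrm T}\Psi(x,\widehat\zeta)+Nb^{\mathrm T}\langle G\rangle+n\iota .
$$
Put $\varphi_i=v_iw_i+b_u^{\mathrm T}z_i/(z_i^{\mathrm T}Bu)$, which equals $-\alpha_i$ at the truth by (C.4). By (A.1), (E.2) and Lemma D.2(a),
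$$
\langle v^{\mathrm T}\nabla_x\ell\rangle-v^{\mathrm T}\Psi(x,\widehat\zeta)=\sum_i\langle R_i\varphi_i\rangle+n\iota=n\{\kappa(\theta_*)\bar\alpha+\iota\}.
$$

Let $\Pi'$ be the posterior under the log-uniform prior, and let $f=\log(d\Pi/d\Pi')$ on $K$. Subtracting (E.4) gives
$$
v^{\mathrm T}\nabla f=mn\{\kappa(\theta_*)\bar\alpha+\iota\}.
$$
By Lemma G.1, each line parallel to $v$ meets $\{x\in K:|f|\le L\}$ in an interval of length $O\{L/(m\sqrt n)\}$. The conditional density of $\gamma$ on such a line is $O(\sqrt\lambda)$. So this set has $\gamma$-mass $O(L\sqrt{\rho/m})\to0$, and $\Pi'$-mass $o_p(1)$ by Theorem 4.1. It follows that
$$
1-d_{\mathrm{TV}}(\Pi,\Pi')\le2e^{-L}+o_p(1)
$$
for every $L$. Since $d_{\mathrm{TV}}(\Pi',\gamma)=o_p(1)$, part (a) follows.

For (b) and (c) we apply Lemma G.2 with $\nu_0=\gamma_K$ and $\varepsilon=\varepsilon_n$. In both cases $\varepsilon_n$ is small once $C$ and $n$ are large. By Lemma F.1, the posteriors involved satisfy the divergence and variance bounds, with a fixed constant, on an event of probability at least $1/2$.

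All functions below, and the derivatives that we use, are polynomially bounded in $n$ on $K$. By inserting a smooth cutoff that equals one on $K_{\delta/2}$, we may use Gaussian integration by parts and Gaussian orthogonality under $\gamma_K$ with exponentially small errors. These errors are negligible because $\varepsilon_n\ge n^{-1/2}$, and we omit them.

**(b)** Here $\varepsilon_n\sim(m\rho)^{-1/2}$. We may assume that $d_{\mathrm{TV}}(\Pi,\nu)\le\varepsilon_n$, so that $d_{\mathrm{TV}}(\nu,\gamma)\lesssim\varepsilon_n$. By Result B.5, the mean and covariance of $\nu$, standardized by $\gamma$, are within $O(\varepsilon_n)$ of $0$ and $I$. Thus $\nu(K^c)$ is exponentially small, and $\nu_2=\nu_K$ satisfies the divergence and variance bounds with a quadratic $f_2$. Take $\nu_1=\Pi_K$.

Let $\mathrm{He}_k$ denote the Hermite polynomials, and put
$$
Y_i=\frac{\{F(x-\mu)\}_i}{\sqrt{F_{ii}}},\qquad T=\frac1{\sqrt n}\sum_{i\in\mathcal M}\mathrm{He}_3(Y_i).
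$$
Under $\gamma$, the $Y_i$ are standard normal with correlations $O(1/n)$. Hence $T$ has bounded second moment and, by Gaussian hypercontractivity, bounded fourth moment. It is orthogonal to $f_2$. Integration by parts gives
$$
\int f_1\mathrm{He}_3(Y_i)\,d\gamma_K=F_{ii}^{-1/2}\int\partial_if_1\,\mathrm{He}_2(Y_i)\,d\gamma_K .
$$

Substitute (E.4). The affine term coming from $\gamma$ is orthogonal to $\mathrm{He}_2(Y_i)$. The term $O(m/n)$ contributes $o(1)$. So does $\partial_i\log\pi_z$, because it is uniformly continuous and $x_i-\mu_i$ has variance $O(1/\lambda)$. Two further integrations by parts give
$$
\int\partial_if_1\,\mathrm{He}_2(Y_i)\,d\gamma_K=F_{ii}^{-1}\int\partial_i^2\Phi_i\,d\gamma_K+o(1).
$$

The first two derivatives of $\widehat\zeta$ in the single coordinate $x_i$ are $O(D_i/N)=O(1/n)$. By (B.1) and $A^+_{ii}=o(\lambda)$, it follows that $\partial_i^2\Phi_i=\lambda(\varkappa+\iota)$. Lemma G.1 now gives
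$$
\Big|\int f_1T\,d\gamma_K\Big|\gtrsim\sqrt{n/\lambda}=(m\rho)^{-1/2},
$$
and Lemma G.2 proves (b).

**(c)** Here $\varepsilon_n\sim\sqrt{m/N}$. Let $\nu_1$ and $\nu_2$ be the posteriors under the tilted and the original prior, conditioned on $K$. By (E.3),
$$
f_1-f_2=\sum_t\log\langle e^{\beta^{(t)}}\rangle+\text{const}=\sum_t\widehat\beta^{(t)}(x)+\text{const}+O(m/N).
$$
By implicit differentiation, (B.1) and (C.4), $v^{\mathrm T}\nabla\widehat\beta^{(t)}=\dot\beta+\iota$.

Take $T=v^{\mathrm T}F(x-\mu)/\sqrt{v^{\mathrm T}Fv}$, which is standard normal under $\gamma$. Since $v^{\mathrm T}Fv\asymp n\lambda=mN$, integration by parts and Lemma G.1 give
$$
\Big|\int(f_1-f_2)T\,d\gamma_K\Big|\ge\frac{m|\dot\beta+\iota|}{\sqrt{v^{\mathrm T}Fv}}-O(m/N)\gtrsim\sqrt{m/N}
$$
when $m/N$ is small enough. Lemma G.2 proves (c). ∎
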